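# The Exact Trade-off between Temporal Rank and Dimension in BoxTE

Claude

*Autonomous unpublished manuscript*

## Abstract

BoxTE is a temporal knowledge graph embedding model in which every relation combines $k$ shared time embeddings of dimension $d$. We determine how much dimension it can cost to lower $k$. Under box membership, a graph with $n$ relations that has dimension $D$ for some number of time embeddings has dimension at most $D\lceil n/k\rceil$ with $k$ of them. We show that this bound is attained for every $D$ and every $k<n$, even by graphs that have dimension $D$ with $k+1$ time embeddings. The same threshold appears in ranking under the $\ell_1$ score without a squashing function. We construct graphs, of size exponential in $n$, on which $k+1$ time embeddings give mean reciprocal rank $1$ in one dimension, while the best value with $k$ time embeddings is $\min(1,kd/n)$, up to any prescribed error, in every dimension $d$.

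## 1 Introduction

A *temporal knowledge graph* (TKG) records which relations hold between which entities at which times. Embedding models store such a graph in low-dimensional vectors, and rely on parameter sharing to predict missing facts. A basic design question is how much of the representation of time should be shared between relations.

BoxTE (Messner, Abboud, and Ceylan 2022) controls this with a hyper-parameter $k$, which we call the *temporal rank*. Each time stamp has $k$ vectors, and each of the $n$ relations translates entities by its own linear combination of them. At $k=1$ all relations move along a common direction, and at $k=n$ they can move independently.

Messner et al. find experimentally that $k$ and the dimension $d$ compete for a fixed parameter budget, and that the best balance depends on the dataset. Their expressiveness theorem does not address this, since its proof takes $k=1$ and sets every coefficient to $1$. As a time stamp has $kd$ parameters, one might expect that lowering the rank from $k+1$ to $k$ can be offset by multiplying the dimension by about $(k+1)/k$.

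In this paper, we show that the worst-case factor under box membership is exactly $\lceil n/k\rceil$. A model whose rank is too small by one can therefore need as many temporal parameters as a model that shares nothing between relations. Likewise, removing the relation-specific coefficients costs a worst-case factor of exactly $n$.

We then show that the obstruction persists when the model only has to rank most answers well. For an explicit family of exponentially large graphs, we determine the optimal mean reciprocal rank under the $\ell_1$ score without squashing, up to an arbitrarily small error, for every $k$ and $d$. The norm matters here, as the same graphs are easy under the $\ell_2$ score.

## 2 Temporal Knowledge Graph Completion

We fix finite sets $\mathbf E$ of entities, $\mathbf R=[n]=\{1,\dots,n\}$ of relations, with $n\ge2$, and $\mathbf T$ of time stamps. A *fact* has the form $r(h,t|\tau)$, with $r\in\mathbf R$, $h,t\in\mathbf E$ and $\tau\in\mathbf T$. A TKG $\mathcal G$ is a set of facts, and the facts outside $\mathcal G$ are *false*.

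Each fact of $\mathcal G$ yields two *queries*, $r(h,?|\tau)$ and $r(?,t|\tau)$. A model scores all candidate entities, and lower scores are better. The *position* of the answer is one, plus the number of wrong candidates with a lower score, plus half the number with an equal score. The *mean reciprocal rank* (MRR) is the average inverse position, and Hits@$j$ is the fraction of positions that are at most $j$. We compute these metrics over all queries of $\mathcal G$, so they measure how well a model can fit a graph that it sees in full.

## 3 Related Work

**Dimension of embedding models.** Sufficient dimensions for representing all graphs are known for many models, including SimplE (Kazemi and Poole 2018) and BoxE (Abboud et al. 2020). For BoxTE, Messner et al. give $\min(|\mathbf R||\mathbf T||\mathbf E|,|\mathbf R||\mathbf E|^2)$. Badreddine, van Krieken, and Serafini (2026) prove necessary dimensions for individual graphs through sign rank. Their bounds assume a linear output layer, which BoxTE does not have. Redlich and Bosse (2027) study box models of metric-temporal rules without roles. We know of no earlier result on the dimension needed to compensate for a smaller temporal rank.

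**Sign rank and threshold covers.** Each face of a relation box imposes a low-rank linear inequality. This links our question to sign rank (Alon, Moran, and Yehudayoff 2016) and monotone rank (Lienkaemper 2023). Bun and Juvekar (2026) show that one intersection can increase sign rank exponentially. We study a converse question: how many inequalities of rank $k$ must be intersected to express one of rank $k+1$?

**Techniques.** We use several known ideas. The exchange argument in Lemma A.2 is the usual obstruction to threshold covers (Chvátal and Hammer 1977). Reducing the moment curve modulo a prime goes back to Erdős (see Roth 1951). Lemma A.5 adapts the elementary bound on the number of grid cells met by a hyperplane, whose sharp asymptotic form is given by Bárány and Frankl (2023). The use of Warren's (1968) theorem in Appendix B follows the counting method of Alon, Frankl, and Rödl (1985).

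## 4 The Temporal Box Embedding Model BoxTE

**Representation.** A *configuration* of rank $k$ and dimension $d\ge1$ consists of:

- vectors $\mathbf e_x,\mathbf b_x\in\mathbb R^d$ for each entity $x$;
- a head box and a tail box in $\mathbb R^d$, both closed and axis-parallel, and a row vector $\boldsymbol\alpha^r\in\mathbb R^k$ for each relation $r$;
- a matrix $\mathbf K^\tau\in\mathbb R^{k\times d}$ for each time stamp $\tau$.

The vector $\boldsymbol\alpha^r\mathbf K^\tau$ is the *time bump*. The head and tail embeddings of $r(h,t|\tau)$ are
$$\mathbf e_h+\mathbf b_t+\boldsymbol\alpha^r\mathbf K^\tau\qquad\text{and}\qquad \mathbf e_t+\mathbf b_h+\boldsymbol\alpha^r\mathbf K^\tau .$$
The fact is *accepted* if these lie in the head box and the tail box of $r$, respectively. A configuration *represents* $\mathcal G$ if it accepts exactly the facts of $\mathcal G$.

We write $\dim_k(\mathcal G)$ for the least dimension of a rank-$k$ representation. Padding with zeros shows that it is non-increasing in $k$. A configuration is *unscaled* if $k=1$ and every $\boldsymbol\alpha^r$ equals $1$. This variant appears in the ablation study of Messner et al., and we write $\dim_{\rm un}(\mathcal G)$ for its least dimension.

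**Scoring.** We use the distance of Abboud et al. (2020), applied coordinate by coordinate. For an interval $[l,u]$ with midpoint $\mu$ and $w=u-l+1$, it is
$$\delta(y)=\begin{cases}|y-\mu|/w&\text{if }y\in[l,u],\\ |y-\mu|\,w-\tfrac12(w-1)(w-1/w)&\text{otherwise.}\end{cases}$$
This function is continuous and piecewise affine, with *breakpoints* $l,\mu,u$. The *$\ell_x$ score* of a fact is the $\ell_x$ norm of its $d$ head distances plus the $\ell_x$ norm of its $d$ tail distances.

In their experiments, Messner et al. also squash the embeddings with $\tanh$. This does not change which graphs can be represented. It does change scores, and our ranking results concern the model without it.

**Example 4.1.** Let entities be integers and let time stamps be pairs $(z_1,z_2)$ of integers. Suppose that $r(h,t|(z_1,z_2))$ holds exactly when $t=h+z_1+rz_2$. At rank $2$, one dimension suffices: take $\mathbf e_x=x$, $\mathbf b_x=-x$, $\boldsymbol\alpha^r=(1,r)$, $\mathbf K^{(z_1,z_2)}=(z_1,z_2)^\top$, the head box $\{0\}$ and a wide tail box. At rank $1$, one can give each relation its own coordinate. We will see that, for suitable ranges of the integers, no rank-$1$ configuration ranks appreciably more than one relation's worth of queries per coordinate correctly under the $\ell_1$ score.

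## 5 Model Properties

### 5.1 Exact representation

Our first result gives the exact cost of lowering the rank.

**Theorem 5.1.**

*(a) Every TKG $\mathcal G$ with $n$ relations satisfies, for all $k,\kappa\ge1$,*
$$\dim_k(\mathcal G)\le\lceil n/k\rceil\dim_\kappa(\mathcal G),\qquad \dim_{\rm un}(\mathcal G)\le n\dim_\kappa(\mathcal G).$$

*(b) For all $D\ge1$ and $2\le\kappa\le n$, there is an explicit TKG with $n$ relations, $Dn^{O(\kappa)}$ entities and $n^{O(\kappa^2)}$ time stamps such that*
$$\dim_k(\mathcal G)=\begin{cases}D\lceil n/k\rceil&\text{for all }k<\kappa,\\ D&\text{for all }k\ge\kappa.\end{cases}$$

*(c) For all $D\ge1$, there is an explicit TKG with $n$ relations, $4D(n+1)$ entities and $2n$ time stamps such that $\dim_1(\mathcal G)=D$ and $\dim_{\rm un}(\mathcal G)=Dn$.*

The graph in (b) needs $\kappa D$ parameters per time stamp at rank $\kappa$. At every smaller rank it needs at least $nD$, which is the cost of an independent time bump for each relation.

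The proof is in Appendix A. Part (a) is a direct simulation, and the work lies in the lower bounds. In (b), each relation has a threshold that moves over time, and any $\kappa$ of these thresholds vary almost independently. A box face has only $k$ degrees of freedom per time stamp, so at most time stamps it matches the thresholds of at most $k$ relations. We then force all faces to be divided among $4D$ copies of this task.

### 5.2 Smaller graphs

Sampling the time stamps reduces the size of the examples.

**Theorem 5.2.** *For all $D\ge1$ and $1\le k<\kappa\le n$, there is a TKG with $n$ relations, $Dn^{O(\kappa/(\kappa-k))}$ entities and $n^{O(\kappa/(\kappa-k))}$ time stamps such that*
$$\dim_\kappa(\mathcal G)=D,\qquad\dim_k(\mathcal G)\ge D\lceil n/(\kappa-1)\rceil .$$

For $\kappa=k+1$, this attains the exact bound with $n^{O(k)}$ time stamps. For $\kappa=2k$, it is within a factor of three of Theorem 5.1(a), and the size is polynomial with an exponent independent of $k$. The proof is in Appendix B.

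### 5.3 Ranking

Theorem 5.1 does not by itself limit MRR. A model can rank an answer first without accepting it, and the score adds up information from all coordinates. Nevertheless, the same trade-off holds.

Fix $\kappa\le n$ and a prime $q$ with $n<q\le2n$. For an integer $m\ge1$, define
$$\begin{gathered}\mathbf a^r=(r^0\bmod q,\ \dots,\ r^{\kappa-1}\bmod q)\in\{1,\dots,q-1\}^\kappa,\\ Z=\{0,\dots,m-1\}^\kappa,\qquad p_r(z)=\mathbf a^r\cdot z,\\ P=\kappa qm,\qquad V=\{0,\dots,P-1\}.\end{gathered}\tag{1}$$
Note that $p_r(z)\in V$ for all $z\in Z$. The *shift graph* has entities $\{0,\dots,N-1\}$ and time stamps $Z$, and contains $r(h,t|z)$ exactly when $t=h+p_r(z)$. Each of its queries has one answer. Example 4.1 is the case $\kappa=2$.

**Theorem 5.3.** *For all $2\le\kappa\le n$ and $0<\varepsilon<1$, there is a shift graph of size $\exp(O(n\kappa^2\log(n/\varepsilon)))$ with the following properties under the $\ell_1$ score.*

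*(a) Some configuration of rank $\kappa$ and dimension $1$ has MRR $1$.*

*(b) For all $k<\kappa$ and $d\ge1$, the largest MRR of a configuration of rank $k$ and dimension $d$ satisfies*
$$\min\Big(1,\frac{kd}n\Big)\ \le\ \max\mathrm{MRR}\ \le\ \frac{kd}n+\varepsilon .$$
*The same bounds hold for Hits@$j$ whenever $1\le j\le3/\varepsilon$.*

The proof, in Appendix C, has two steps. First, at most time stamps, each coordinate has a breakpoint near the correct answer for at most $k$ relations. Second, away from breakpoints the score is the sum of a candidate term and a time term. The order of the candidates then does not depend on time, so it cannot follow a moving answer.

The restriction to $\ell_1$ is necessary for these graphs.

**Proposition 5.4.** *Under the $\ell_2$ score, every shift graph has an unscaled configuration of dimension $\kappa+1$ with MRR $1$.*

For instance, take $\kappa=2$ and $\varepsilon<1/n$. Perfect ranking at rank $1$ then needs $n$ dimensions under $\ell_1$, while three suffice under $\ell_2$.

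## 6 Summary and Outlook

We showed that lowering the temporal rank of BoxTE to $k$ costs a worst-case factor of exactly $\lceil n/k\rceil$ in dimension, and that a single step can incur the whole cost. On suitable shift graphs, the optimal $\ell_1$ MRR below the critical rank is essentially $\min(1,kd/n)$. These are statements about constructed graphs, and they do not predict the best rank for a given benchmark. It remains open whether other graphs give the same ranking bound under the $\ell_2$ score or with $\tanh$, and whether the $\ell_1$ bound can hold on graphs of polynomial size.

## A Proof of Theorem 5.1

For any finite sets $V$ and $Z$, a *rank-$k$ cut* is a set of the form
$$\{(r,v,z)\in[n]\times V\times Z:\ x_v+\boldsymbol\beta^r\cdot\mathbf c_z>u_r\},\tag{2}$$
where $x_v,u_r\in\mathbb R$ and $\boldsymbol\beta^r,\mathbf c_z\in\mathbb R^k$. The cut is *unscaled* if $k=1$ and every $\boldsymbol\beta^r$ equals $1$. The theorem follows from three lemmas.

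**Lemma A.1.** *A TKG with a representation of dimension $D$, of any rank, has a rank-$k$ representation of dimension $D\lceil n/k\rceil$ and an unscaled representation of dimension $Dn$.*

**Lemma A.2.** *Let $F$ be a rank-$\kappa$ cut and let $D\ge1$. There is a TKG $\mathcal G$ with $n$ relations, $4D(|V|+1)$ entities and $2|Z|$ time stamps such that:*

1. *$\dim_\kappa(\mathcal G)\le D$;*
2. *if $\mathcal G$ has a rank-$k$ (resp., unscaled) representation of dimension $d$, then $F$ is a union of at most $d/D$ rank-$k$ (resp., unscaled) cuts.*

**Lemma A.3.**

1. *In the setting (1), with $m=(n\kappa q)^\kappa$, the set $F=\{(r,v,z):v\le p_r(z)\}$ is a rank-$\kappa$ cut. For every $k<\kappa$, it is not a union of fewer than $n/k$ rank-$k$ cuts.*
2. *For $V=Z=[n]$, some rank-$1$ cut is not a union of fewer than $n$ unscaled cuts.*

Part (a) of the theorem is Lemma A.1. For (b) and (c), apply Lemma A.2 to the two cuts of Lemma A.3. These cuts are nonempty, so every representation has dimension at least $D$. Lemma A.3 gives the lower bounds $D\lceil n/k\rceil$ and $Dn$, and Lemma A.1 matches them. The sizes in (b) follow from $m\le(2n^3)^\kappa$. ∎

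### A.1 Proof of Lemma A.1

Split the relations into $\lceil n/k\rceil$ groups of size at most $k$. Give each group its own copy of the $D$ coordinates, with the original entity vectors.

Set $\boldsymbol\alpha^r=(1,r,\dots,r^{k-1})$. These vectors are linearly independent within each group. We can therefore choose the columns of $\mathbf K^\tau$ in each copy so that all relations of its group receive their original time bumps.

A relation keeps its original intervals in its own copy. Elsewhere, it gets intervals wide enough to contain all embeddings. The accepted facts are then unchanged. For $k=1$, this configuration is unscaled. ∎

### A.2 Proof of Lemma A.2

**Construction.** Write $F$ as in (2), and choose
$$W>\max_v|x_v|+\max_{r,z}|\boldsymbol\beta^r\cdot\mathbf c_z|+\max_r|u_r| .$$
A *gadget* is a triple $g=(j,\xi,\sigma)\in[D]\times\{\text{head},\text{tail}\}\times\{\pm1\}$. It has an entity $o_g$ and entities $v_g$ for $v\in V$. Their vectors in $\mathbb R^D$ are zero, except as follows:

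- if $\xi=\text{head}$, then $\mathbf e_{o_g}(j)=\sigma W$ and $\mathbf b_{v_g}(j)=\sigma(W+x_v)$;
- if $\xi=\text{tail}$, then $\mathbf b_{o_g}(j)=\sigma W$ and $\mathbf e_{v_g}(j)=\sigma(W+x_v)$.

The time stamps are the pairs $(\sigma,z)\in\{\pm1\}\times Z$, and every column of $\mathbf K^{(\sigma,z)}$ is $\sigma\mathbf c_z$. Set $\boldsymbol\alpha^r=\boldsymbol\beta^r$, and let both boxes of $r$ be $[-2W-u_r,\,2W+u_r]^D$. Let $\mathcal G$ be the set of accepted facts, so that item 1 holds. This graph has two further properties.

(i) *If $g\ne g'$, then every fact $r(o_g,v_{g'}|\tau)$ is true.* In each coordinate of either embedding, at most one entity contributes, or the two contributions have opposite signs. With the time bump, the absolute value is at most $W+|x_v|+\max_z|\boldsymbol\beta^r\cdot\mathbf c_z|<2W+u_r$.

(ii) *For $g=(j,\xi,\sigma)$, the fact $r(o_g,v_g|(\sigma,z))$ is false exactly when $(r,v,z)\in F$.* Coordinate $j$ of its $\xi$ embedding is $\sigma(2W+x_v+\boldsymbol\beta^r\cdot\mathbf c_z)$, and the bracket is positive. All other coordinates equal the time bump and lie within their intervals.

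**Lower bound.** Take any rank-$k$ representation of $\mathcal G$ in dimension $d$. It has $4d$ *faces*, one for each choice of a coordinate, of head or tail, and of the upper or lower endpoint. After changing signs for lower endpoints, each face rejects $r(h,t|\tau)$ exactly when
$$X_h+Y_t>\theta_{r,\tau},\qquad\text{where }\theta_{r,\tau}=U_r-\boldsymbol\alpha^r\cdot\mathbf C_\tau,$$
for some reals $X_h,Y_t,U_r$ and vectors $\mathbf C_\tau\in\mathbb R^k$. A fact is false exactly when some face rejects it.

Say that a face *serves* $g$ if it rejects some fact $r(o_g,v_g|\tau)$. Suppose that it also rejects $r'(o_{g'},v'_{g'}|\tau')$ with $g'\ne g$. By symmetry, assume $\theta_{r,\tau}\le\theta_{r',\tau'}$. Adding the two inequalities gives
$$(X_{o_g}+Y_{v'_{g'}})+(X_{o_{g'}}+Y_{v_g})>2\theta_{r,\tau}.$$
So the face rejects $r(o_g,v'_{g'}|\tau)$ or $r(o_{g'},v_g|\tau)$, contrary to (i).

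Hence each face serves at most one of the $4D$ gadgets, and some gadget $g=(j,\xi,\sigma)$ is served by at most $d/D$ faces. For each of these faces, the triples $(r,v,z)$ such that it rejects $r(o_g,v_g|(\sigma,z))$ form a rank-$k$ cut. This cut is unscaled if the representation is. By (ii), the union of these cuts is $F$. ∎

### A.3 Proof of Lemma A.3

We first prove two estimates in the setting (1), for arbitrary $m$. Probabilities refer to a uniformly random $z\in Z$.

**Lemma A.4.** *If $S\subseteq[n]$ and $|S|\le\kappa$, then $(p_r(z))_{r\in S}$ takes any given value with probability at most $m^{-|S|}$.*

*Proof.* The first $|S|$ entries of the vectors $\mathbf a^r$, $r\in S$, form a square matrix. Modulo $q$ it is a Vandermonde matrix with distinct nodes, so its determinant is nonzero. Once the other entries of $z$ are fixed, at most one choice of the first $|S|$ entries gives the required value. ∎

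**Lemma A.5.** *Let $k<\kappa$, let $S\subseteq[n]$ have size $k+1$, and let $L$ divide $P$. For each $r\in S$, fix a vector $\boldsymbol\beta^r\in\mathbb R^k$, a monotone function $f_r:\mathbb R\to\{0,\dots,L-1\}$, and a map $B_r:V\to\{0,\dots,L-1\}$ whose fibres all have size $P/L$. Then*
$$\Pr\big[\exists\,\mathbf c\in\mathbb R^k\ \ \forall r\in S:\ B_r(p_r(z))=f_r(\boldsymbol\beta^r\cdot\mathbf c)\big]\le\frac{(k+1)(\kappa q)^{k+1}}L .$$

*Proof.* Replacing $\boldsymbol\beta^r$ by $-\boldsymbol\beta^r$ and $f_r(s)$ by $f_r(-s)$ where needed, we may assume that every $f_r$ is non-decreasing. Put $f(\mathbf c)=(f_r(\boldsymbol\beta^r\cdot\mathbf c))_{r\in S}$. There is a nontrivial dependence $\sum_{r\in S}\lambda_r\boldsymbol\beta^r=0$. Choose $\sigma\in\{\pm1\}^S$ with $\lambda_r=\sigma_r|\lambda_r|$.

Suppose that $f(\mathbf c')-f(\mathbf c)$ is a positive multiple of $\sigma$. Monotonicity gives $\sigma_r\boldsymbol\beta^r\cdot(\mathbf c'-\mathbf c)>0$ for all $r\in S$. Multiplying by $|\lambda_r|$ and summing gives $0>0$. Thus the image of $f$ meets every line of direction $\sigma$ at most once.

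At most $(k+1)L^k$ such lines meet the grid $\{0,\dots,L-1\}^S$. Indeed, the first grid point on each line has some coordinate $r$ equal to $0$ (if $\sigma_r=1$) or to $L-1$ (if $\sigma_r=-1$). So $f$ takes at most $(k+1)L^k$ values.

Each value of $f$ corresponds to $(P/L)^{k+1}$ tuples in $V^S$. By Lemma A.4, each tuple has probability at most $m^{-(k+1)}$. Since $P/m=\kappa q$, multiplying these three bounds proves the claim. ∎

**Proof of Lemma A.3, item 1.** The inequality $-v+\mathbf a^r\cdot z>-\frac12$ shows that $F$ is a rank-$\kappa$ cut.

Let $C\subseteq F$ be a rank-$k$ cut, written as in (2). Say that $C$ is *tight* for $r$ at $z$ if it contains $(r,p_r(z),z)$. Define the non-decreasing functions
$$f_r(s)=\max\big(\{0\}\cup\{v\in V:x_v+s>u_r\}\big).$$
Since $C\subseteq F$, tightness implies $p_r(z)=f_r(\boldsymbol\beta^r\cdot\mathbf c_z)$. Apply Lemma A.5 with $L=P$ and every $B_r$ the identity, and sum over all sets $S$. The probability that $C$ is tight for more than $k$ relations is at most
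$$\binom n{k+1}\frac{(k+1)(\kappa q)^k}m\le\frac{n^\kappa(\kappa q)^{\kappa-1}}m=\frac1{\kappa q}<\frac1n .$$

Now suppose that $F$ is a union of fewer than $n/k$ rank-$k$ cuts. By the union bound, there is a $z$ at which each of them is tight for at most $k$ relations. Some triple $(r,p_r(z),z)\in F$ then lies in none of them, a contradiction.

**Proof of Lemma A.3, item 2.** Let $F=\{(r,v,z):-v^2+2rz>r^2-\frac12\}$. This rank-$1$ cut contains $(r,v,v)$ exactly when $v=r$.

Suppose that an unscaled cut $C\subseteq F$ contains $(r,r,r)$ and $(r',r',r')$, where $r\neq r'$ and, by symmetry, $u_r\le u_{r'}$. Then $x_{r'}+c_{r'}>u_{r'}\ge u_r$. So $C$ contains $(r,r',r')$, which is not in $F$. Hence the $n$ triples $(r,r,r)$ need $n$ different cuts. ∎

## B Proof of Theorem 5.2

We use Warren's (1968) theorem in the following form: $s$ real polynomials of degree at most $2$ in $\nu\le s$ variables have at most $(8\mathrm es/\nu)^\nu\le(22s/\nu)^\nu$ sign patterns in $\{+,-\}^s$.

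Work in the setting (1), with $m$ the least integer greater than $(132n^5)^{2\kappa/(\kappa-k)}$. Put $M=2(P+n+kn)$, and draw $z_1,\dots,z_{nM}$ independently and uniformly from $Z$. Consider the nonempty rank-$\kappa$ cut
$$F=\{(r,v,j)\in[n]\times V\times[nM]:v\le p_r(z_j)\}.$$
Both $P$ and $nM$ are $n^{O(\kappa/(\kappa-k))}$. By Lemma A.2, it suffices to show that, with positive probability, $F$ is not a union of fewer than $n/(\kappa-1)$ rank-$k$ cuts.

Suppose that it is such a union. At every index $j$, one of the cuts is tight for at least $\kappa$ relations. There are fewer than $n$ cuts, so a single cut $C$ has this property on a set $I$ of $M$ indices. For each $j\in I$, choose a set $S_j$ of $\kappa$ relations for which $C$ is tight. Then
$$p_r(z_j)=\max\{v:(r,v,j)\in C\}\qquad\text{for all }j\in I,\ r\in S_j.\tag{3}$$

Fix $I$, the sets $S_j$, and the restriction of $C$ to $I$ in advance. By Lemma A.4, (3) then has probability at most $m^{-\kappa M}$.

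There are at most $\binom{nM}M\le(3n)^M$ choices of $I$, and at most $n^{\kappa M}$ choices of the sets $S_j$. The restriction of $C$ is determined by the signs of $nPM$ quadratic polynomials in
$$\nu=P+n+kn+kM=(k+\tfrac12)M$$
variables. Raising the $u_r$ slightly makes all these signs nonzero without changing $C$. As $M\le\nu\le nPM$ and $P\le2n^2m$, Warren's theorem allows at most $(44n^3m)^\nu$ restrictions.

The total probability is therefore at most
$$\Big(3n^{\kappa+1}(44n^3m)^{k+1/2}m^{-\kappa}\Big)^M\le\Big((132n^5)^\kappa\,m^{-(\kappa-k)/2}\Big)^M<1,$$
where we used $\kappa-k-\frac12\ge(\kappa-k)/2$. ∎

## C Proof of Theorem 5.3

Set
$$\eta=\varepsilon/3,\qquad H=\lceil6/\varepsilon\rceil,\qquad L=\lceil2n(6n\kappa q)^\kappa/\eta\rceil .$$
Let $m$ be the least multiple of $L$ with $m\ge2HL^{8n}/\eta$, and let $N=P\lceil3/\varepsilon\rceil$. The resulting shift graph has the stated size, and $L$ divides $P$. The upper bound rests on the following lemma, which allows arbitrary candidate embeddings.

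**Lemma C.1.** *Let $k<\kappa$ and $d\le n$. Fix the boxes, the vectors $\boldsymbol\alpha^r$ and the matrices $\mathbf K^z$ of a configuration of rank $k$ and dimension $d$. Fix also vectors $\mathbf x^{\rm head}_v,\mathbf x^{\rm tail}_v\in\mathbb R^d$ for $v\in V$. Let $\mathrm{sc}(r,v,z)$ be the $\ell_1$ score of the embeddings $\mathbf x_v^{\rm head}+\boldsymbol\alpha^r\mathbf K^z$ and $\mathbf x_v^{\rm tail}+\boldsymbol\alpha^r\mathbf K^z$ against the boxes of $r$.*

*Call $(r,z)$ good if fewer than $H$ values $v\ne p_r(z)$ satisfy $\mathrm{sc}(r,v,z)\le\mathrm{sc}(r,p_r(z),z)$. Then the fraction of good pairs in $[n]\times Z$ is at most $kd/n+\eta$.*

**Upper bound.** The claim is trivial for $d>n$, so let $d\le n$.

Fix a head $h\le N-P$. Every pair $(r,z)$ yields a query $r(h,?|z)$. Its candidates include $h+v$ for all $v\in V$, and the answer corresponds to $v=p_r(z)$. Lemma C.1 applies with $\mathbf x_v^{\rm head}=\mathbf e_h+\mathbf b_{h+v}$ and $\mathbf x_v^{\rm tail}=\mathbf e_{h+v}+\mathbf b_h$. It applies in the same way to the queries $r(?,t|z)$ for a fixed tail $t\ge P-1$, with candidates $t-v$.

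This covers $2(N-P+1)n|Z|$ queries out of at most $2Nn|Z|$, so the uncovered fraction is at most $P/N\le\varepsilon/3$. If the pair of a covered query is not good, its answer has position at least $1+H/2>3/\varepsilon$. Such a query has inverse position below $\varepsilon/3$, and is not a hit for any $j\le3/\varepsilon$. Both metrics are thus at most
$$\Big(\frac{kd}n+\eta\Big)+\frac\varepsilon3+\frac\varepsilon3=\frac{kd}n+\varepsilon .$$

**Constructions.** Take the $\min(n,kd)$ relations with the most facts, and split them into $d$ possibly empty groups of size at most $k$. Set $\mathbf e_x(i)=x$ and $\mathbf b_x(i)=-x$ for all $i$, and $\boldsymbol\alpha^r=(1,r,\dots,r^{k-1})$.

As in Lemma A.1, choose column $i$ of $\mathbf K^z$ so that each relation $r$ of group $i$ has time bump $p_r(z)$ in coordinate $i$. Give it the head interval $\{0\}$ there, and let all other intervals be $[-W,W]$. For a chosen relation, the score of $r(h,t|z)$ tends to $|h-t+p_r(z)|$ as $W\to\infty$. For large $W$, all its answers therefore have position $1$. These relations account for a fraction at least $\min(1,kd/n)$ of the queries, which gives the lower bound in (b).

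For (a), use the same construction with one coordinate, a single group of all relations, $\boldsymbol\alpha^r=\mathbf a^r$ and $\mathbf K^z=z^\top$. ∎

### C.1 Proof of Lemma C.1

For each side $\xi\in\{\text{head},\text{tail}\}$ and coordinate $i$, sort $V$ by increasing $\mathbf x_v^\xi(i)$, breaking ties arbitrarily. Cut this order into $L$ consecutive blocks of size $P/L$, numbered from $0$. Let $B_{\xi,i}(v)$ be the block of $v$.

Let $\gamma$ be one of the three breakpoints of relation $r$ on side $\xi$ in coordinate $i$. For $s\in\mathbb R$, the set $\{v:\mathbf x_v^\xi(i)+s<\gamma\}$ is a prefix of the order. Let $\pi(s)$ be its length, and define the non-increasing function
$$f_{r,\xi,i,\gamma}(s)=\min\big(L-1,\lfloor\pi(s)L/P\rfloor\big).$$
Blocks with a smaller number lie inside the prefix, and blocks with a larger number are disjoint from it. Hence, whenever $B_{\xi,i}(v)\ne f_{r,\xi,i,\gamma}(s)$,
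$$\mathbf x_v^\xi(i)+s<\gamma\iff B_{\xi,i}(v)<f_{r,\xi,i,\gamma}(s).\tag{4}$$

Write $s_{r,z}(i)$ for coordinate $i$ of $\boldsymbol\alpha^r\mathbf K^z$. We say that coordinate $i$ *locates* $(r,z)$ if
$$B_{\xi,i}(p_r(z))=f_{r,\xi,i,\gamma}(s_{r,z}(i))$$
for at least one of the six choices of $(\xi,\gamma)$.

**Step 1: Few pairs are located.** Fix a coordinate $i$, a set $S$ of $k+1$ relations, and a choice of $(\xi,\gamma)$ for each $r\in S$. Lemma A.5 bounds the probability that all $k+1$ equalities hold, since column $i$ of $\mathbf K^z$ is then a witness $\mathbf c$. So the probability that some coordinate locates $(r,z)$ for more than $k$ relations $r$ is at most
$$d\binom n{k+1}6^{k+1}\,\frac{(k+1)(\kappa q)^{k+1}}L\le\frac{n(6n\kappa q)^\kappa}L\le\frac\eta2 .$$
At every other $z$, at most $kd$ pairs $(r,z)$ are located. The fraction of located pairs is thus at most $kd/n+\eta/2$.

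**Step 2: Few of the other pairs are good.** Fix $r$. For each $z$ such that no coordinate locates $(r,z)$, define its *type* to be the list of the $2d$ numbers $B_{\xi,i}(p_r(z))$ and the $6d$ numbers $f_{r,\xi,i,\gamma}(s_{r,z}(i))$. There are at most $L^{8n}$ types.

Let $\Theta$ be the set of time stamps of one type, and let $A=p_r(\Theta)$. Take any $v\in A$ and any $z\in\Theta$. The type specifies both $B_{\xi,i}(v)$ and $f_{r,\xi,i,\gamma}(s_{r,z}(i))$, and these two numbers differ. By (4), the type determines whether $\mathbf x_v^\xi(i)+s_{r,z}(i)<\gamma$, for every $\xi$, $i$ and $\gamma$.

It therefore determines which of the pieces $(-\infty,l)$, $[l,\mu)$, $[\mu,u)$ and $[u,\infty)$ contains each coordinate of each embedding. The distance $\delta$ is affine on each piece, and the $\ell_1$ score is the sum of the $2d$ distances. Hence there are functions $\varphi$ and $\psi$ with
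$$\mathrm{sc}(r,v,z)=\varphi(v)+\psi(z)\qquad\text{for all }v\in A,\ z\in\Theta .$$

It follows that the good pairs $(r,z)$ with $z\in\Theta$ have at most $H$ distinct answers $p_r(z)$. Otherwise, take $H+1$ such answers. The one with the largest $\varphi$ scores no better than the other $H$ at every $z\in\Theta$, so it is not the answer of a good pair.

By Lemma A.4, $p_r(z)$ takes each value with probability at most $1/m$. Summing over all types, the probability that $(r,z)$ is good but not located is at most $HL^{8n}/m\le\eta/2$. Together with Step 1, this proves the lemma. ∎

## D Proof of Proposition 5.4

Let $Q=\kappa q$. In all $\kappa+1$ coordinates, set $\mathbf e_x(i)=x$ and $\mathbf b_x(i)=-x$. Give the time stamp $z$ the bump $(Qz_1,\dots,Qz_\kappa,0)$, for every relation.

For a relation $r$, define the positive weights $\omega_i=\mathbf a^r(i)$ for $i\le\kappa$ and $\omega_{\kappa+1}=Q-\sum_{i\le\kappa}\mathbf a^r(i)$. Centre all its intervals at $0$. Take $w=W/\sqrt{\omega_i}$ for the head interval in coordinate $i$, and $w=W^2$ for all tail intervals.

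For large $W$, all embeddings lie inside their boxes. Put $y=h-t$. As $W\to\infty$, the $\ell_2$ score of $r(h,t|z)$, multiplied by $W$, tends to the square root of
$$\sum_{i\le\kappa}\omega_i(y+Qz_i)^2+\omega_{\kappa+1}y^2=Q\big(y+p_r(z)\big)^2+C_{r,z},$$
where $C_{r,z}$ does not depend on $h$ or $t$. For every query, this is minimized only when $t=h+p_r(z)$. There are finitely many queries and candidates, so every answer has position $1$ once $W$ is large enough. ∎
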